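\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\title{Attainable accuracy of integration-based methods\\ for functions of nonnormal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integration-based methods compute an analytic function $f(A)$ of an $n\times n$ matrix as a weighted sum of shifted inverses. We study how small their roundoff error can be made by the choice of nodes and weights. Consider formulas that reproduce $f$ and its Fr\'echet derivative at $A$, with a separate backward error at each node. We show that the smallest worst-case first-order amplification of these errors equals, up to a polynomial in $n$, the largest absolute condition number of $f$ among matrices whose resolvent norms agree with that of $A$ within a factor $18n$. For diagonalizable $A=X\Lambda X^{-1}$, it exceeds the condition number at $A$ by at most $\kappa_2(X)$ times a polynomial in $n$. The exponent of $\kappa_2(X)$ cannot be lowered for the matrix sign function, for which no choice of nodes and weights is forward stable on all matrices in this error model. We also prove a converse to Cauchy's estimate: every $f(A)$ is a sum of shifted inverses and a multiple of the identity in which the cancellation is at most $O(n)$ times one plus the relative condition number. Hence pseudospectra determine $\|f(A)\|_2$ up to the same factor. The cost of finding the optimal formulas is not considered.
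\end{abstract}

\section{Introduction}
Let $A\in\mathbb{C}^{n\times n}$ be a matrix that is not a multiple of the identity, and let $f$ be analytic in a neighborhood, not necessarily connected, of its spectrum $\sigma(A)$. Write $R(z)\equiv(zI-A)^{-1}$. The matrix function $f(A)$ and its Fr\'echet derivative are
\begin{equation}
f(A)=\frac{1}{2\pi{\rm i}}\oint f(z)R(z)\,dz,\qquad
L_f(A,E)=\frac{1}{2\pi{\rm i}}\oint f(z)R(z)ER(z)\,dz,
\label{eq:cauchy}
\end{equation}
where the contour consists of small circles around the eigenvalues \cite{Higham08}. The {\it matrix sign function} is the case where $f=1$ in the right half-plane and $f=-1$ in the left half-plane. The quantity $\|L_f(A)\|\equiv\max_{\|E\|_F=1}\|L_f(A,E)\|_F$ is the absolute condition number. With ${\bf u}$ the unit roundoff, we call a method {\it forward stable} if its error is at most a polynomial in $n$ times
\begin{equation}
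{\bf u}\left(\|f(A)\|_2+\|A\|_2\|L_f(A)\|\right).
\label{eq:forward}
\end{equation}

Numerical quadrature turns an integral such as \eqref{eq:cauchy} into a weighted sum of shifted inverses, all of which can be computed in parallel. Examples are the contour integral methods of Hale, Higham and Trefethen \cite{Hale08} and the double exponential (DE) method of Nakaya and Tanaka for the sign function \cite{Nakaya21}. Miyashita, Kudo and Yamamoto \cite{Miyashita23} found that the latter loses accuracy on nonnormal matrices. For $A=X\Lambda X^{-1}$ they derived a roundoff error bound that is quartic in $\kappa_2(X)$, and they suggested that complex partial fractions would make it cubic. This raises the question of how far such improvements can go. Is the loss of accuracy caused by a particular formula, or is it shared by every sum of shifted inverses?

The earlier analyses that we know of treat particular families of formulas. Calvetti, Gallopoulos and Reichel \cite{Calvetti95} and G\"uttel and Shao \cite{Guettel26} study the effect of large weights in partial fractions. Bornemann \cite{Bornemann11} minimizes the cancellation in scalar Cauchy integrals for Taylor coefficients over the radius of the contour. Stability of the sequential Newton iteration for the sign function is studied in \cite{Bai98,Byers97,Colbrook26}. Upper bounds on $\|f(A)\|_2$ and $\|L_f(A)\|$ in terms of pseudospectra are well known \cite{Trefethen05,Deadman16}, but they can be far from sharp. In fact, Ransford and Raouafi \cite{Ransford13} showed that, unless $f$ is constant or a M\"obius transformation, the ratio $\|f(A')\|_2/\|f(A)\|_2$ is unbounded over pairs of matrices with identical pseudospectra.

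In this paper, we minimize the two sources of error distinguished in \cite{Miyashita23}, the summation and the inversions, over all nodes and weights. We obtain three results.
\begin{itemize}
\item The summation error can always be brought down to the level \eqref{eq:forward}, up to a polynomial in $n$ (Theorem \ref{Thm1}). As a consequence, the ratio considered by Ransford and Raouafi is at most $1+64n\,{\rm cond}(f,A)$, where ${\rm cond}(f,A)\equiv\|A\|_2\|L_f(A)\|/\|f(A)\|_2$ (Corollary \ref{Cor2}).
\item For formulas that reproduce $f(A)$ and $L_f(A)$, the smallest worst-case first-order amplification of the inversion errors is, up to a polynomial in $n$, the largest condition number of $f$ among matrices whose resolvent norms are within a factor $18n$ of that of $A$. Diagonalizability is not needed. If $A$ is diagonalizable, at most one factor $\kappa_2(X)$ is lost relative to \eqref{eq:forward} (Theorem \ref{Thm3} and Corollary \ref{Cor4}).
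\item For the sign function and each $\nu>0$, there is a family of real matrices of fixed order and fixed spectrum, with condition number $O(\kappa_2(X)^{2+\nu})$, on which every formula has worst-case error at least of order ${\bf u}\kappa_2(X)^3$, as long as this number is at most one (Theorem \ref{Thm5}). Thus the cubic dependence anticipated in \cite{Miyashita23} is optimal, and it is not explained by the conditioning of the problem.
\end{itemize}
The lower bounds are worst-case statements over the errors that the usual models allow at each node. The upper bounds assume that the nodes and weights, which depend on $A$, have been supplied.

Our main tool is an identity that writes a rational function bounded by $\|R(z)\|_2^2$ as a sum of products of two resolvent entries. It is a weighted Cauchy--Pompeiu formula of the type introduced by Berndtsson and Andersson \cite{Berndtsson82,Berndtsson83}, with the resolvent itself as the weight. The use of such area integrals in functional calculus goes back to Dyn'kin \cite{Dynkin75}. The estimate of arc length by integral geometry follows Wegert and Trefethen \cite{Wegert94}, and the use of duality and a model matrix for worst-case bounds is in the spirit of Nikolski \cite{Nikolski06}.

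Section 2 defines the class of methods. Section 3 contains the roundoff error analysis for general $f$, and Section 4 the lower bound for the sign function. We conclude in Section 5. The auxiliary lemmas are proved in the Appendix.

\section{Integration-based methods for matrix functions}
A {\it rule} is a rational function
\begin{equation}
r(x)=w_0+\sum_{k=1}^N\frac{w_k}{z_k-x},\qquad\mbox{evaluated as}\qquad
r(A)=w_0I+\sum_{k=1}^Nw_kR(z_k),
\label{eq:rule}
\end{equation}
with arbitrary complex weights $w_k$ and nodes $z_k\notin\sigma(A)$. For example, the partial fraction form of the DE method is the rule obtained by discretizing
\[
{\rm sign}(A)=-\frac{1}{\pi}\int_0^{\infty}\{R({\rm i}t)+R(-{\rm i}t)\}\,dt.
\]

Let $\psi$ be the monic minimal polynomial of $A$ and $d$ its degree, so that $2\le d\le n$. Then $\psi(z)R(z)$ is a matrix polynomial of degree $d-1$ that has leading coefficient $I$ and vanishes nowhere. Its $d$ coefficients are linearly independent, so the entries of $R$ span the space
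\[
\mathcal{G}\equiv\{P/\psi:\deg P\le d-1\}.
\]
For a rational function $h$, we write $\langle f,h\rangle$ for the sum of the residues of $fh$ at the points of $\sigma(A)$. Thus \eqref{eq:cauchy} reads $f(A)=\langle f,R\rangle$ and $L_f(A,E)=\langle f,RER\rangle$.

For $m=1,2$, we say that a rule is {\it $m$-exact} if $(f-r)/\psi^m$ is analytic near $\sigma(A)$. By the preceding remarks, 1-exactness means that $r(A)=f(A)$, and 2-exactness means that in addition $L_r(A,\cdot)=L_f(A,\cdot)$. Rules that only converge to $f$ are discussed at the end of Section 3.

\section{Roundoff error analysis}
We write $\alpha\equiv\|A\|_2$ and $\rho(z)\equiv\|R(z)\|_2$, and we shall often use
\begin{equation}
\rho(z)\ge\frac{1}{3\alpha}\quad(|z|\le2\alpha),\qquad
\frac{2}{3|z|}\le\rho(z)\le\frac{2}{|z|}\quad(|z|\ge2\alpha).
\label{eq:rho}
\end{equation}
Absolute values of matrices and inequalities between matrices are understood entrywise. The sum of the singular values is denoted by $\|\cdot\|_*$, and area measure on $\mathbb{C}$ by $d^2\zeta$.

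\subsection{Sources of roundoff errors}
The error of a rule is governed by the two quantities
\begin{equation}
\eta_m(r)\equiv\sum_{k=1}^N|w_k|\rho(z_k)^m,\qquad m=1,2.
\end{equation}
Let $\hat R_k$ be the computed inverse at $z_k$ and $\hat F$ the computed value of $r(A)$.
\begin{itemize}
\item Errors in the inversions. We assume that each column of $\hat R_k$ is the corresponding column of $(z_kI-A-E)^{-1}$, where $\|E\|_2\le\epsilon\alpha$ and $E$ may depend on $k$ and on the column. For $|z_k|\le2\alpha$, a backward stable solver achieves this with $\epsilon$ equal to ${\bf u}$ times a polynomial in $n$ \cite[Chs.~9, 19]{Higham02}. If $\epsilon\alpha\rho(z_k)\le1/2$, then
\begin{equation}
\|\hat R_k-R(z_k)\|_F\le2\epsilon\alpha\rho(z_k)\|R(z_k)\|_F\le2\sqrt{n}\,\epsilon\alpha\rho(z_k)^2.
\label{eq:inverr}
\end{equation}
\item Errors in the summation. Rounding the weights, the products and the sums causes an error of at most $\gamma(|w_0|I+\sum_k|w_k||\hat R_k|)$, where $\gamma=O(N{\bf u})$ \cite[Ch.~3]{Higham02}. Here $|w_0|\le\|r(A)\|_2+\eta_1(r)$, and $\|\hat R_k\|_F\le2\sqrt n\rho(z_k)$ by \eqref{eq:inverr}.
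\end{itemize}
Adding the two contributions gives
\begin{equation}
\|\hat F-r(A)\|_F\le\sqrt n\left\{2\epsilon\alpha\,\eta_2(r)+3\gamma\,\eta_1(r)+\gamma\|r(A)\|_2\right\}.
\label{eq:total}
\end{equation}

The term with $\eta_2$ is attained up to a polynomial in $n$. Backward errors $E_k$ at the nodes change $r(A)$, to first order, by $\sum_kw_kR(z_k)E_kR(z_k)$. Let ${\bf x}_k$ and ${\bf y}_k$ be leading left and right singular vectors of $R(z_k)$, and take $E_k=\epsilon\alpha e^{{\rm i}\theta_k}{\bf y}_k{\bf x}_k^*$. Then $R(z_k)E_kR(z_k)=\epsilon\alpha e^{{\rm i}\theta_k}\rho(z_k)^2{\bf x}_k{\bf y}_k^*$. The moduli of the entries of ${\bf x}_k{\bf y}_k^*$ add up to at least one. Choosing the best of the $n^2$ positions and aligning the phases there, we obtain
\begin{equation}
\Bigl\|\sum_kw_kR(z_k)E_kR(z_k)\Bigr\|_2\ge n^{-2}\epsilon\alpha\,\eta_2(r).
\label{eq:attained}
\end{equation}
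Our problem is therefore to evaluate
\begin{equation}
q_m(f)\equiv\inf\{\eta_m(r): r\mbox{ is an $m$-exact rule}\},\qquad m=1,2.
\end{equation}

\subsection{Reduction to an extremal problem}
For $m=1,2$, define
\[
\mathcal{H}_m\equiv\{P/\psi^m:\deg P\le md-2\},\qquad
\|h\|_{(m)}\equiv\sup_{z\notin\sigma(A)}\frac{|h(z)|}{\rho(z)^m}.
\]
The supremum is finite, because the ratio equals $|P|/\|\psi R\|_2^m$ and $md-2\le m(d-1)$. Note that $\mathcal{H}_1\subset\mathcal{H}_2$. For $h\in\mathcal{H}_2$ we put $h_\infty\equiv\lim_{z\to\infty}z^2h(z)$. Lemma \ref{LemDual} in the Appendix shows that
\begin{equation}
q_m(f)=\max\{|\langle f,h\rangle|:h\in\mathcal{H}_m,\ \|h\|_{(m)}\le1\}.
\label{eq:dual}
\end{equation}
Suppose that $h\in\mathcal{H}_m$ satisfies $|h|\le\rho^m$ on the circle $|z|=2\alpha$. The maximum principle for $z^2h(z)$ outside this circle, together with \eqref{eq:rho}, gives
\begin{equation}
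|z^2h(z)|\le4\alpha^{2-m},\qquad
\frac{|h(z)|}{\rho(z)^m}\le3^m\left(\frac{2\alpha}{|z|}\right)^{2-m}\qquad(|z|\ge2\alpha).
\label{eq:outside}
\end{equation}

A condition number controls the pairing of $f$ with products of two resolvent entries. To use \eqref{eq:dual}, we must therefore decompose $h$ into such products. We need this for two different matrices, so we formulate it generally.

Let $p$ be a polynomial of degree $d-1$ with values in a finite-dimensional complex inner product space. The inner product $(\cdot,\cdot)$ is conjugate linear in its first argument. Assume that $p$ has no zeros, and let $p_\infty$ be its leading coefficient. Put
\begin{equation}
v\equiv\frac{p}{\psi},\qquad v^\perp\equiv v'-\frac{(v,v')}{\|v\|^2}v,\qquad s\equiv\frac{\|v^\perp\|}{\|v\|}.
\label{eq:v}
\end{equation}
Suppose that for almost every $\zeta$ there is a vector $y(\zeta)$ such that
\begin{equation}
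(v^\perp(\zeta),v(z))=(\zeta-z)\,(y(\zeta),v(z))\qquad\mbox{for all }z\notin\sigma(A).
\label{eq:y}
\end{equation}
For constant vectors $x$ and $y$, let $T(x,y)\equiv\langle f,(x,v)(y,v)\rangle$. By Lemma \ref{LemDiv}, every $h\in\mathcal{H}_2$ satisfies
\begin{equation}
\langle f,h\rangle=h_\infty\frac{T(p_\infty,p_\infty)}{\|p_\infty\|^4}
-\frac{2}{\pi}\int_{\mathbb{C}}\frac{h(\zeta)\,T(v(\zeta),y(\zeta))}{\|v(\zeta)\|^4}\,d^2\zeta.
\label{eq:key}
\end{equation}
Moreover, by Lemma \ref{LemInt},
\begin{equation}
\int_{\mathbb{C}}s(\zeta)^2\,d^2\zeta=\pi(d-1),\qquad
\frac{2}{\pi}\int_{\mathbb{C}}\frac{s(\zeta)}{|\zeta-\xi|}\,d^2\zeta\le9(d-1)\quad(\xi\in\mathbb{C}).
\label{eq:sint}
\end{equation}
These bounds depend only on the degree. For this reason, no eigenvalue gaps appear in the results below.

\subsection{Evaluation of $q_1$}
Cauchy's estimate bounds $\|f(A)\|_2$ by $|w_0|+\eta_1(r)$. The following theorem is a converse, with the condition number in place of the norm.

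\begin{Thm}
\label{Thm1}
For every $f$ analytic near $\sigma(A)$,
\begin{equation}
q_1(f)\le32n\,\|A\|_2\|L_f(A)\|.
\end{equation}
\end{Thm}
\begin{proof}
We apply \eqref{eq:key} to $v=R$ with the inner product $(U,V)={\rm tr}(U^*V)$, so that $p_\infty=I$. Since $R(z)=R(\zeta)+(\zeta-z)R(\zeta)R(z)$ and $R^\perp(\zeta)$ is orthogonal to $R(\zeta)$, Eq.~\eqref{eq:y} holds with $y=R^*R^\perp$. For matrices of rank one,
\[
T({\bf x}_1{\bf x}_2^*,{\bf y}_1{\bf y}_2^*)=\langle f,{\bf x}_1^*R{\bf x}_2\,{\bf y}_1^*R{\bf y}_2\rangle
={\bf x}_1^*L_f(A,{\bf x}_2{\bf y}_1^*){\bf y}_2.
\]
Expanding $U$ and $V$ in their singular value decompositions, we get $|T(U,V)|\le\|L_f(A)\|\,\|U\|_*\|V\|_*$. We also have
\[
\|I\|_*^2=\|I\|_F^4,\qquad\|R\|_*\le\sqrt n\|R\|_F,\qquad\|y\|_*\le\|R\|_F\|R^\perp\|_F=s\|R\|_F^2.
\]
Substituting these into \eqref{eq:key} and using $\|R\|_F\ge\rho$ gives, for every $h\in\mathcal{H}_2$,
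\begin{equation}
|\langle f,h\rangle|\le\|L_f(A)\|\left(|h_\infty|+\frac{2\sqrt n}{\pi}\int_{\mathbb{C}}\frac{|h(\zeta)|}{\rho(\zeta)}\,s(\zeta)\,d^2\zeta\right).
\label{eq:star}
\end{equation}

Now let $h\in\mathcal{H}_1$ and $|h|\le\rho$. By \eqref{eq:outside}, $|h_\infty|\le4\alpha$. We split the integral at $|\zeta|=2\alpha$. By the Cauchy--Schwarz inequality and \eqref{eq:sint}, the inner part is at most $(4\pi\alpha^2)^{1/2}(\pi n)^{1/2}=2\pi\alpha\sqrt n$. In the outer part, the identity $R'+R/\zeta=-AR^2/\zeta$ shows that
\[
s(\zeta)\le\frac{\|R'+R/\zeta\|_F}{\|R\|_F}\le\frac{\alpha\rho(\zeta)}{|\zeta|}\le\frac{2\alpha}{|\zeta|^2},
\]
while $|h|/\rho\le6\alpha/|\zeta|$ by \eqref{eq:outside}. The outer part is thus at most $\int_{|\zeta|\ge2\alpha}12\alpha^2|\zeta|^{-3}d^2\zeta=12\pi\alpha$. Hence
\[
|\langle f,h\rangle|\le(4+4n+24\sqrt n)\,\alpha\|L_f(A)\|\le32n\,\alpha\|L_f(A)\|,
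\]
and the theorem follows from \eqref{eq:dual}.
\end{proof}

Let $A'$ be a square matrix of any order such that, for some $\beta\ge1$,
\begin{equation}
\sigma(A')\subset\sigma(A),\qquad\|(zI-A')^{-1}\|_2\le\beta\rho(z)\quad(z\notin\sigma(A)).
\label{eq:dom}
\end{equation}
Then $\psi(z)(zI-A')^{-1}$ is bounded near $\sigma(A)$ and so has no poles. By \eqref{eq:cauchy}, a 1-exact rule for $A$ therefore satisfies $r(A')=f(A')$, and a 2-exact rule also satisfies $L_r(A',\cdot)=L_f(A',\cdot)$.

\begin{Cor}
\label{Cor2}
If $A'$ satisfies \eqref{eq:dom}, then
\[
\|f(A')\|_2\le\|f(A)\|_2+32(1+\beta)\,n\,\|A\|_2\|L_f(A)\|.
\]
In particular, this holds with $\beta=1$ when $A$ and $A'$ have identical pseudospectra.
\end{Cor}
\begin{proof}
For any 1-exact rule, $\|f(A')\|_2\le|w_0|+\beta\eta_1(r)\le\|f(A)\|_2+(1+\beta)\eta_1(r)$. Take the infimum and apply Theorem \ref{Thm1}.
\end{proof}

\subsection{Evaluation of $q_2$}
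The quantity $q_2(f)$ depends on $A$ only through $\rho$, that is, through the pseudospectra. We show that it is comparable to the condition number of a single matrix with nearly the same pseudospectra, and that this matrix is nearly the worst one for all $f$ at once.

\begin{Thm}
\label{Thm3}
The following hold for every $f$ analytic near $\sigma(A)$.
\begin{enumerate}
\item[{\rm(i)}] If $A'$ satisfies \eqref{eq:dom}, then $\|L_f(A')\|\le\beta^2q_2(f)$.
\item[{\rm(ii)}] There is a $d\times d$ matrix $B$, independent of $f$, with $\sigma(B)=\sigma(A)$ and
\begin{equation}
\frac{\rho(z)}{2d}\le\|(zI-B)^{-1}\|_2\le18d\,\rho(z)\qquad(z\notin\sigma(A)),
\label{eq:Bres}
\end{equation}
such that
\begin{equation}
\frac{\|L_f(B)\|}{(18d)^2}\le q_2(f)\le36d^4\|L_f(B)\|.
\label{eq:Bcond}
\end{equation}
\item[{\rm(iii)}] If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, then
\begin{equation}
\|L_f(A)\|\le q_2(f)\le9n^{5/2}\kappa_2(X)\|L_f(A)\|.
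\label{eq:kappa}
\end{equation}
\end{enumerate}
\end{Thm}
\begin{proof}
(i) For every 2-exact rule, $L_f(A',E)=\sum_kw_k(z_kI-A')^{-1}E(z_kI-A')^{-1}$. Hence $\|L_f(A')\|\le\beta^2\eta_2(r)$.

(ii) We first construct $B$. Lemma \ref{LemNodes}, applied to $\mathcal{G}$ on $\mathbb{C}\setminus\sigma(A)$ with weight $\rho$, gives distinct points $\xi_1,\ldots,\xi_d$ and a basis $g_1,\ldots,g_d$ of $\mathcal{G}$ with
\[
g_i(\xi_j)=\delta_{ij}\rho(\xi_j),\qquad|g_i|\le2\rho.
\]
Put $\omega(z)\equiv\prod_i(z-\xi_i)/\psi(z)$, $\Delta(z)\equiv{\rm diag}(1/(z-\xi_i))$, $b_i\equiv\rho(\xi_i)/\omega'(\xi_i)$ and $c_i\equiv1/\rho(\xi_i)$. The interpolation conditions force $g_i(z)=b_i\omega(z)/(z-\xi_i)$, or in vector form ${\bf g}=\omega\Delta{\bf b}$. Since $|z|\rho(z)\to1$ as $z\to\infty$, we have $|b_i|\le2$. Interpolating the entries of $R$ gives $R(z)=\sum_ig_i(z)R(\xi_i)/\rho(\xi_i)$. Thus
\begin{equation}
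\|{\bf b}\|\le2\sqrt d,\qquad\rho(z)\le\sqrt d\,\|{\bf g}(z)\|.
\label{eq:bg}
\end{equation}
We define $B\equiv{\rm diag}(\xi_i)-{\bf b}{\bf c}^\top$, which is a scaled companion matrix in the Lagrange basis (cf.~\cite{Smith70}). The partial fraction expansion of $1/\omega$ is $1+{\bf c}^\top\Delta{\bf b}$. Therefore $\det(zI-B)=\psi(z)$, and the Sherman--Morrison formula gives $(zI-B)^{-1}=\Delta-\omega\Delta{\bf b}{\bf c}^\top\Delta$. It follows that
\begin{equation}
(zI-B)^{-1}{\bf b}={\bf g}(z),\qquad
\bigl((zI-B)^{-1}\bigr)_{ij}=-\frac{g_i(z)-g_i(\xi_j)}{\rho(\xi_j)(z-\xi_j)}.
\label{eq:Bentries}
\end{equation}
The first identity and \eqref{eq:bg} prove the lower bound in \eqref{eq:Bres}. By the second identity and Lemma \ref{LemDiff}, every entry of $(zI-B)^{-1}$ has modulus at most $18\rho(z)$, which proves the upper bound. The first inequality of \eqref{eq:Bcond} now follows from (i).

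For the second inequality, we apply \eqref{eq:key} to $v={\bf g}$. The components $b_i\prod_{j\ne i}(z-\xi_j)$ of $p=\psi{\bf g}$ have no common zero, and $p_\infty={\bf b}$. From $\Delta(z)-\Delta(\zeta)=(\zeta-z)\Delta(\zeta)\Delta(z)$ we obtain
\[
{\bf g}(z)=\frac{\omega(z)}{\omega(\zeta)}{\bf g}(\zeta)+(\zeta-z)\Delta(\zeta){\bf g}(z).
\]
Hence \eqref{eq:y} holds with $y=\Delta^*{\bf g}^\perp$, and $\|y(\zeta)\|\le s(\zeta)\|{\bf g}(\zeta)\|\sum_i|\zeta-\xi_i|^{-1}$. By \eqref{eq:Bentries} and \eqref{eq:bg},
\[
|T({\bf x},{\bf y})|=|{\bf x}^*L_f(B,{\bf b}{\bf y}^*){\bf b}|\le4d\,\|L_f(B)\|\,\|{\bf x}\|\,\|{\bf y}\|.
\]
Let $h\in\mathcal{H}_2$ and $|h|\le\rho^2$. Then $|h|\le d\|{\bf g}\|^2$, and in the limit $|h_\infty|\le d\|{\bf b}\|^2$. Eqs.~\eqref{eq:key} and \eqref{eq:sint} give
\begin{align*}
|\langle f,h\rangle|&\le4d^2\|L_f(B)\|\left(1+\sum_{i=1}^d\frac{2}{\pi}\int_{\mathbb{C}}\frac{s(\zeta)}{|\zeta-\xi_i|}\,d^2\zeta\right)\\
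&\le4d^2\{1+9d(d-1)\}\|L_f(B)\|\le36d^4\|L_f(B)\|.
\end{align*}
Together with \eqref{eq:dual}, this proves \eqref{eq:Bcond}.

(iii) The first inequality is (i) with $A'=A$. If $h\in\mathcal{H}_2$ and $|h|\le\rho^2$, then $|h_\infty|\le1$ and
\[
\frac{|h(\zeta)|}{\rho(\zeta)}\le\rho(\zeta)\le\kappa_2(X)\sum_{\lambda\in\sigma(A)}\frac{1}{|\zeta-\lambda|}.
\]
The sum has $d$ terms. By \eqref{eq:dual}, \eqref{eq:star} and \eqref{eq:sint}, $q_2(f)\le\{1+9\sqrt n\,d(d-1)\kappa_2(X)\}\|L_f(A)\|$, which implies \eqref{eq:kappa}.
\end{proof}

\subsection{Total roundoff error}
The infima $q_m(f)$ are nearly attained with fewer than $2n$ nodes, which do not depend on $f$. To see this, apply Lemma \ref{LemNodes} to $\mathcal{H}_m$ on $\{|z|\le2\alpha\}\setminus\sigma(A)$ with weight $\rho^m$. This gives $md-1$ nodes $z_k$ and a basis $h_k$ with $h_k(z_j)=\delta_{jk}\rho(z_j)^m$. By \eqref{eq:outside}, $\|h_k\|_{(m)}\le2\cdot3^m$. Define
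\[
w_k\equiv\langle f,h_k\rangle/\rho(z_k)^m\qquad(1\le k\le md-1).
\]
By Lemma \ref{LemDual}, a suitable $w_0$ completes these weights to an $m$-exact rule $r_m$. Since $\eta_m(r_m)=\sum_k|\langle f,h_k\rangle|$, Eq.~\eqref{eq:dual} yields
\begin{equation}
\eta_1(r_1)\le6n\,q_1(f),\qquad\eta_2(r_2)\le36n\,q_2(f).
\label{eq:near}
\end{equation}

\begin{Cor}
\label{Cor4}
Let $\epsilon$ and $\gamma$ be as in Section 3.1.
\begin{enumerate}
\item[{\rm(i)}] If $\epsilon\alpha\rho(z_k)\le1/2$ at the nodes of $r_2$, its computed value satisfies
\[
\|\hat F-f(A)\|_F\le\sqrt n\,\gamma\|f(A)\|_2+36n^{3/2}(2\epsilon+9\gamma)\|A\|_2\,q_2(f).
\]
Conversely, for every 2-exact rule there are admissible backward errors whose first-order effect has norm at least $n^{-2}\epsilon\|A\|_2\,q_2(f)$.
\item[{\rm(ii)}] If the inverses at the nodes of $r_1$ satisfy $\|\hat R_k-R(z_k)\|_F\le\epsilon'\|R(z_k)\|_F$ with $\epsilon'\le1$, its computed value satisfies
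\[
\|\hat F-f(A)\|_F\le\sqrt n\,\gamma\|f(A)\|_2+192n^{5/2}(\epsilon'+3\gamma)\|A\|_2\|L_f(A)\|.
\]
\end{enumerate}
\end{Cor}
\begin{proof}
By \eqref{eq:rho}, $\eta_1(r_2)\le3\alpha\eta_2(r_2)$. Thus (i) follows from \eqref{eq:total}, \eqref{eq:near} and \eqref{eq:attained}. Under the assumption of (ii), Eq.~\eqref{eq:total} holds with $\epsilon'\eta_1(r)$ in place of $2\epsilon\alpha\eta_2(r)$. Now use \eqref{eq:near} and Theorem \ref{Thm1}.
\end{proof}

Part (ii) says that $r_1$ is forward stable, for every $f$ and $A$, whenever the inverses have relative errors of order ${\bf u}$. Iterative refinement with extra-precise residuals provides such inverses if the shifted matrices are not too ill-conditioned \cite[Ch.~12]{Higham02}.

The lower bound in part (i) also covers convergent quadrature formulas. By \eqref{eq:dual}, $q_2$ is a seminorm that is continuous under uniform convergence near $\sigma(A)$. Every rule satisfies $\eta_2(r)\ge q_2(r)\ge q_2(f)-q_2(f-r)$. Hence $\liminf\eta_2(r)\ge q_2(f)$ along any sequence of rules that converges to $f$ uniformly near $\sigma(A)$.

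\section{Lower bound for the matrix sign function}
We now show that the exponent of $\kappa_2(X)$ in \eqref{eq:kappa} cannot be lowered. In part (ii) of the next theorem, the rule need not be exact, may have any number of nodes, and may depend on $A$ and ${\bf u}$.

\begin{Thm}
\label{Thm5}
For every integer $M\ge4$ there is a constant $C_M>0$ with the following property. For every $\kappa\ge8$ there is a real matrix $A=X\Lambda X^{-1}$ of order $9M$ with $\kappa_2(X)=\kappa$, whose eigenvalues are independent of $\kappa$ and satisfy $|\lambda|\le3$ and $|{\rm Re}\,\lambda|\ge1/3$, such that the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\|{\rm sign}(A)\|_2=1$, $\|A\|_2\le3\kappa$ and $\|L_{\rm sign}(A)\|\le3\kappa^{1+2/(M-1)}$, whereas $q_2({\rm sign})\ge C_M\kappa^2$.
\item[{\rm(ii)}] Let $0<{\bf u}\le\kappa^{-3}$. For every rule \eqref{eq:rule} there are real diagonal matrices $E_k$ with
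\begin{equation}
\|E_k\|_2\le{\bf u}\|A\|_2,\qquad|E_k|\le{\bf u}\,|{\rm Re}(z_kI-A)|,
\label{eq:adm}
\end{equation}
such that either some $z_kI-A-E_k$ is singular or
\[
\Bigl\|w_0I+\sum_{k=1}^Nw_k(z_kI-A-E_k)^{-1}-{\rm sign}(A)\Bigr\|_2\ge C_M{\bf u}\kappa^3.
\]
\end{enumerate}
\end{Thm}

The first condition in \eqref{eq:adm} makes $E_k$ an admissible backward error in the sense of Section 3.1. By the second, the standard model of floating-point arithmetic allows $E_k$ to arise already when $z_kI-A$ is formed. The bound thus holds in that model for any linear solver, provided that each shifted matrix is formed separately from $A$.

\begin{proof}
{\it Construction.} Let $K\equiv\kappa^{1/(M-1)}$ and $D\equiv{\rm diag}(K^{M-1},\ldots,K,1)$. Let $Z$ be the cyclic shift of order $M$, with ones in positions $(j,j+1)$ and $(M,1)$, and put $W\equiv DZD^{-1}$. Then $W^M=I$ and $\|W\|_2=K$. The $(1,M)$ entry of $W^j$ is zero for $0\le j<M-1$ and equals $\kappa$ for $j=M-1$. For $c\in\{1/2,2,3\}$, define
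\[
A_c\equiv(cW+I)(cW-I)^{-1}=I+2(cW-I)^{-1}.
\]
The matrix $D^{-1}A_cD$ is normal, and its eigenvalues are $(\mu+1)/(\mu-1)$ with $\mu^M=c^M$. These $3M$ numbers are distinct, differ from $1$, and satisfy the stated bounds. They lie in the left half-plane for $c=1/2$ and in the right half-plane for $c=2,3$. Put
\[
G\equiv A_{1/2}\oplus A_2\oplus A_3,\qquad\tilde A\equiv G\oplus G\oplus G.
\]
With ${\bf e}_j$ the coordinate vectors of $\mathbb{R}^M$ and semicolons denoting stacking, let
\[
{\bf t}_j\equiv\frac{({\bf e}_j;{\bf e}_j;{\bf e}_j)}{\sqrt3},\qquad
{\bf x}_\pm\equiv\frac{1}{\sqrt3}\left({\bf t}_M;\ \pm{\bf t}_1;\ \frac{{\bf t}_M\pm{\bf t}_1}{\sqrt2}\right).
\]
The vectors ${\bf x}_+$ and ${\bf x}_-$ are orthonormal. Take a real orthogonal matrix $Q$ with these as its first two columns, and set $A=(a_{ij})\equiv Q^\top\tilde AQ$. Then $A$ has an eigenvector matrix $X$ with $\kappa_2(X)=\kappa_2(D)=\kappa$. Also, $\|A\|_2\le3\kappa$ and $\|{\rm sign}(A)\|_2=1$.

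{\it The condition number.} Partition $E$ and $L_{\rm sign}(\tilde A,E)$ into blocks of order $M$. Let $E'$ and $Y$ be corresponding blocks, in the row of a diagonal block $A_c$ and the column of a diagonal block $A_{c'}$. If these two diagonal blocks have the same sign, then $Y=0$ by \eqref{eq:cauchy}. Otherwise, differentiating $\tilde A\,{\rm sign}(\tilde A)={\rm sign}(\tilde A)\tilde A$ gives $A_cY-YA_{c'}=\pm2E'$. This is equivalent to
\[
c'YW-cWY=H\equiv\pm(cW-I)E'(c'W-I).
\]
Since $W^M=I$, the unique solution is
\[
Y=\frac{1}{c'^M-c^M}\sum_{j=0}^{M-1}c^jc'^{M-1-j}\,W^jHW^{M-1-j}.
\]
As $\{c,c'\}$ is $\{1/2,2\}$ or $\{1/2,3\}$, we obtain
\[
\|Y\|_F\le\frac{\kappa\|H\|_F}{|c'-c|}\le\frac{(c+1)(c'+1)}{|c'-c|}\,\kappa K^2\|E'\|_F\le3\kappa K^2\|E'\|_F.
\]
This proves the bound on $\|L_{\rm sign}(A)\|$.

{\it A test function.} With $t=(z+1)/(z-1)$, we have
\[
(zI-A_c)^{-1}=\frac{I}{z-1}-\frac{2(tI-cW)^{-1}}{(z-1)^2},\qquad
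(tI-cW)^{-1}=\sum_{j=0}^{M-1}\frac{t^{M-1-j}c^jW^j}{t^M-c^M}.
\]
Hence the $(1,M)$ entry of $(zI-A_c)^{-1}$ is $\kappa\varphi_c(z)$, where
\begin{equation}
\varphi_c(z)\equiv\frac{2c^{M-1}(z-1)^{M-2}}{c^M(z-1)^M-(z+1)^M}.
\label{eq:phi}
\end{equation}
Let $\psi_+$ be the characteristic polynomial of $A_2\oplus A_3$. Noting that $-3$ is an eigenvalue of $A_{1/2}$, define
\[
h(z)\equiv\frac{(z-1)^{2M-4}}{(z+3)\psi_+(z)}\in\mathcal{H}_1.
\]
The residues of $h$ add up to zero, so $\langle{\rm sign},h\rangle=-2\,{\rm Res}_{-3}h\ne0$. Let $\delta(z)$ be the distance from $z$ to $\sigma(A)$. The functions $h$, $\varphi_c$ and $\delta$ do not depend on $\kappa$, and there is a constant $C_M'$ such that
\begin{equation}
|h(z)|\le C_M'\sum_c\frac{|\varphi_c(z)|^2}{1+1/\delta(z)}\qquad(z\notin\sigma(A)).
\label{eq:hphi}
\end{equation}
Indeed, the sum is continuous and positive away from $\sigma(A)\cup\{1\}$, so it suffices to compare orders at the exceptional points. Near an eigenvalue, the sum has exact order $1/\delta$ and $h$ has at most a simple pole. At $z=1$, both sides vanish to order exactly $2M-4$. At infinity, the sum has exact order $|z|^{-4}$ and $h=O(|z|^{-5})$.

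Since $\kappa|\varphi_c|\le\rho$, Eq.~\eqref{eq:hphi} gives $\|h\|_{(2)}\le3C_M'\kappa^{-2}$. By \eqref{eq:dual}, this completes the proof of (i).

{\it The rounding errors.} Expanding \eqref{eq:phi} at infinity gives $(A_c)_{1M}=2c^{M-1}\kappa/(c^M-1)$. The sum of these three numbers is at least $(-\frac{4}{15}+1+\frac23)\kappa=\frac75\kappa$. Also $|(A_c)_{M1}|\le3/\kappa$. Therefore
\[
a_{11}-a_{22}=\frac13\left({\bf t}_1^\top G{\bf t}_M+{\bf t}_M^\top G{\bf t}_1\right)
\ge\frac13\left(\frac{7\kappa}{15}-\frac3\kappa\right)\ge\frac\kappa9.
\]
It follows that $\|A\|_2\ge\kappa/18$, and that for each node we can fix $j\in\{1,2\}$ with $|{\rm Re}\,z_k-a_{jj}|\ge\kappa/18$. Put $\tau\equiv{\bf u}\kappa/18$. We allow two choices for $E_k$: the zero matrix, and the matrix whose only nonzero entry is $-\tau$ in position $(j,j)$. Both satisfy \eqref{eq:adm}. We may assume that no choice makes a shifted matrix singular. Let $\mathcal{E}$ be the largest error over the $2^N$ choices.

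In the coordinates of $\tilde A$, the nonzero choice changes $\tilde R=(z_kI-\tilde A)^{-1}$ by
\[
-\frac{\tau\,\tilde R{\bf x}{\bf x}^\top\tilde R}{1+\tau\,{\bf x}^\top\tilde R{\bf x}},\qquad{\bf x}\in\{{\bf x}_+,{\bf x}_-\}.
\]
Fix $c$. Consider the entry that lies in the first row of the block $A_c$ of the first copy of $G$, and in the last column of the block $A_c$ of the second copy. This entry of $\tilde R{\bf x}{\bf x}^\top\tilde R$ is $\pm\kappa^2\varphi_c(z_k)^2/9$. The denominator has modulus at most $1+\tau\kappa/\delta(z_k)\le1+1/\delta(z_k)$.

Every finite family of complex numbers has a subfamily whose sum is, in modulus, at least a quarter of the sum of all the moduli. Apply this to the weighted changes of the chosen entry, and perturb exactly the nodes of the subfamily. The resulting output and the unperturbed output differ by at most $2\mathcal{E}$, so
\[
\frac{\tau\kappa^2}{36}\sum_k|w_k|\frac{|\varphi_c(z_k)|^2}{1+1/\delta(z_k)}\le2\mathcal{E}.
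\]
Summing over $c$ and using \eqref{eq:hphi}, we get $\sum_k|w_k||h(z_k)|\le216\,C_M'\mathcal{E}/(\tau\kappa^2)$.

The unperturbed output also shows that $|r(\lambda)-{\rm sign}(\lambda)|\le\mathcal{E}$ for every eigenvalue $\lambda$. Since $h$ has simple poles and $\langle r,h\rangle=\sum_kw_kh(z_k)$ by Lemma \ref{LemDual},
\[
|\langle{\rm sign},h\rangle|\le|\langle r,h\rangle|+|\langle{\rm sign}-r,h\rangle|
\le\mathcal{E}\left(\frac{216\,C_M'}{\tau\kappa^2}+\sum_{\lambda}|{\rm Res}_\lambda h|\right).
\]
The left-hand side is a positive number that depends only on $M$, and $18\tau\kappa^2={\bf u}\kappa^3\le1$. Hence $\mathcal{E}\ge C_M{\bf u}\kappa^3$ for a sufficiently small $C_M>0$.
\end{proof}

For these matrices, the level \eqref{eq:forward} is $O({\bf u}\kappa^{2+2/(M-1)})$. The worst-case error of every rule thus exceeds it by a factor of order at least $\kappa^{1-2/(M-1)}$, which is unbounded already for $M=4$. In the other direction, $\rho\le\kappa/\delta$ shows that the bound \eqref{eq:total} is $O({\bf u}\kappa^3)$ for any fixed rule. So no other choice of nodes and weights improves on the order in $\kappa_2(X)$ of the partial fraction method proposed in \cite{Miyashita23}.

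\section{Conclusion}
We have determined, up to a polynomial in $n$ and to first order in the backward errors, the best worst-case accuracy of a sum of shifted inverses that reproduces $f$ and its Fr\'echet derivative at $A$. It is governed by the worst-conditioned matrix with nearly the same pseudospectra as $A$. The two sources of error behave differently. Cancellation in the sum can always be reduced to the level set by the conditioning of $f(A)$. The separate backward errors of the inversions cannot: for diagonalizable matrices they cost up to one factor $\kappa_2(X)$, and for the sign function this exponent is sharp. A forward stable method must therefore change the way the inverses are computed or combined, and Corollary \ref{Cor4} shows that small relative errors in the inverses are enough.

Our nodes are defined by maximizing a determinant, and the weights require the eigenvalues of $A$. An efficient way to find nearly optimal rules, and the sharp powers of $n$, remain to be investigated.

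\section*{Appendix A}

\begin{Lem}
\label{LemDual}
Let $m\in\{1,2\}$. Every rule satisfies $\langle r,h\rangle=\sum_{k\ge1}w_kh(z_k)$ for $h\in\mathcal{H}_m$. Weights $w_1,\ldots,w_N$ can be completed by some $w_0$ to an $m$-exact rule if and only if $\sum_{k\ge1}w_kh(z_k)=\langle f,h\rangle$ for all $h\in\mathcal{H}_m$. Moreover, Eq.~\eqref{eq:dual} holds.
\end{Lem}
\begin{proof}
Since $h=O(z^{-2})$ at infinity, the residue theorem gives $\langle1,h\rangle=0$ and $\langle(z_k-\cdot)^{-1},h\rangle=h(z_k)$. This is the first claim.

By partial fractions, $r$ is $m$-exact if and only if $\langle f-r,P/\psi^m\rangle=0$ whenever $\deg P\le md-1$. These test functions are spanned by $\mathcal{H}_m$ and $h_0=z^{md-1}/\psi^m$. As $\langle1,h_0\rangle=1$, the condition for $h_0$ can always be met by the choice of $w_0$. This is the second claim.

Let $\mathcal{K}$ be the set of functionals $h\mapsto\sum_kw_kh(z_k)$ on $\mathcal{H}_m$ given by finite sums with $\sum_k|w_k|\rho(z_k)^m\le1$. It is convex and balanced, and its polar is the unit ball of $\|\cdot\|_{(m)}$. By the bipolar theorem, its closure is the dual unit ball. A convex set in a finite-dimensional space has the same interior as its closure, so $\mathcal{K}$ contains the open dual unit ball. By the second claim, $q_m(f)$ is therefore the dual norm of $\langle f,\cdot\rangle$.
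\end{proof}

The next lemma is the standard property of weighted Fekete points; see \cite{Saff97}.

\begin{Lem}
\label{LemNodes}
Let $\mathcal{F}$ be an $N$-dimensional space of functions on a set $\Omega$, and let $\mu$ be a positive function on $\Omega$ such that $|h|/\mu$ is bounded for each $h\in\mathcal{F}$. Then there are distinct points $z_1,\ldots,z_N\in\Omega$ and a basis $h_1,\ldots,h_N$ of $\mathcal{F}$ with $h_k(z_j)=\delta_{jk}\mu(z_j)$ and $|h_k|\le2\mu$ on $\Omega$.
\end{Lem}
\begin{proof}
For a basis $\phi_i$ of $\mathcal{F}$, let $V(z_1,\ldots,z_N)\equiv\det(\phi_i(z_j)/\mu(z_j))$. The supremum of $|V|$ is finite and positive. Choose points at which $|V|$ is at least half of it, and put
\[
h_k(z)\equiv\mu(z)\,\frac{V(z_1,\ldots,z_{k-1},z,z_{k+1},\ldots,z_N)}{V(z_1,\ldots,z_N)}.
\]
These functions belong to $\mathcal{F}$ and have the stated properties.
\end{proof}

\begin{Lem}
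\label{LemInt}
The function $s$ defined in \eqref{eq:v} satisfies \eqref{eq:sint}.
\end{Lem}
\begin{proof}
Let $p^\perp$ be the component of $p'$ orthogonal to $p$. Then $v^\perp=p^\perp/\psi$, so that $s=\|p^\perp\|/\|p\|$ and
\[
s^2=\frac{\|p\|^2\|p'\|^2-|(p,p')|^2}{\|p\|^4}=\frac14\nabla^2\log\|p\|^2.
\]
The radial derivative of $\log\|p\|^2$ is $2(d-1)/|\zeta|+O(|\zeta|^{-2})$ at infinity. Green's theorem on large discs gives the first identity.

For the inequality, we use the spherical Crofton formula \cite[\S2]{Edelman95}: the length of a smooth curve on the unit sphere of a Euclidean space is $\pi$ times the mean number of parameter values at which it meets a uniformly random hyperplane through the origin. Along a line $\zeta=\xi+te^{{\rm i}\theta}$, $t\in\mathbb{R}$, the projector $\Pi=pp^*/\|p\|^2$ moves on the unit sphere of the Hermitian matrices with the Frobenius norm. Its derivative is
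\[
\frac{d\Pi}{dt}=\frac{e^{{\rm i}\theta}p^\perp p^*+e^{-{\rm i}\theta}p\,(p^\perp)^*}{\|p\|^2},
\]
which has norm $\sqrt2\,s$. The curve meets the hyperplane with normal $H$ where $p^*Hp=0$. For almost every $H$, this is a nonzero polynomial equation in $t$ of degree at most $2(d-1)$. Hence $\int_{\mathbb{R}}s\,dt\le\sqrt2\pi(d-1)$. In polar coordinates about $\xi$,
\[
\frac2\pi\int_{\mathbb{C}}\frac{s(\zeta)}{|\zeta-\xi|}\,d^2\zeta
=\frac2\pi\int_0^\pi\!\!\int_{\mathbb{R}}s(\xi+te^{{\rm i}\theta})\,dt\,d\theta\le2\sqrt2\,\pi(d-1)\le9(d-1).\qedhere
\]
\end{proof}

\begin{Lem}
\label{LemDiv}
Let $v$ be as in \eqref{eq:v} and assume \eqref{eq:y}. Then Eq.~\eqref{eq:key} holds for every $h\in\mathcal{H}_2$.
\end{Lem}
\begin{proof}
Write $h=P/\psi^2$ and fix $z\notin\sigma(A)$. Define
\[
k(\zeta)\equiv\frac{(v(\zeta),v(z))}{\|v(\zeta)\|^2},\qquad
\Phi(\zeta)\equiv h(\zeta)k(\zeta)^2=\frac{P(\zeta)\,(p(\zeta),v(z))^2}{\|p(\zeta)\|^4}.
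\]
The last expression shows that $\Phi$ is smooth on all of $\mathbb{C}$ and tends to $h_\infty(p_\infty,v(z))^2/\|p_\infty\|^4$ at infinity. Also, $\Phi(z)=h(z)$. Direct differentiation gives $\partial k/\partial\bar\zeta=(v^\perp(\zeta),v(z))/\|v(\zeta)\|^2$. We apply the Cauchy--Pompeiu formula
\[
\Phi(z)=\frac{1}{2\pi{\rm i}}\oint_{|\zeta|=t}\frac{\Phi(\zeta)}{\zeta-z}\,d\zeta
-\frac1\pi\int_{|\zeta|<t}\frac{\partial\Phi/\partial\bar\zeta}{\zeta-z}\,d^2\zeta
\]
and let $t\to\infty$. This yields
\[
h(z)=h_\infty\frac{(p_\infty,v(z))^2}{\|p_\infty\|^4}
-\frac2\pi\int_{\mathbb{C}}\frac{h(\zeta)\,(v(\zeta),v(z))}{\|v(\zeta)\|^4}\cdot\frac{(v^\perp(\zeta),v(z))}{\zeta-z}\,d^2\zeta.
\]
Here $|h|/\|v\|^2=|P|/\|p\|^2$ is bounded, so the integrand is at most a constant times $\|v(z)\|^2s(\zeta)/|\zeta-z|$. By Lemma \ref{LemInt}, the integral converges absolutely, with a bound that is uniform for $z$ on the contour of \eqref{eq:cauchy}. By \eqref{eq:y}, the last factor of the integrand equals $(y(\zeta),v(z))$. Multiplying by $f(z)/(2\pi{\rm i})$, integrating over the contour and using Fubini's theorem gives \eqref{eq:key}.
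\end{proof}

\begin{Lem}
\label{LemDiff}
Let $g$ be analytic in $\mathbb{C}\setminus\sigma(A)$ with $|g|\le\rho$. Then, for $z,\xi\notin\sigma(A)$,
\[
|g(z)-g(\xi)|\le9|z-\xi|\,\rho(z)\rho(\xi).
\]
\end{Lem}
\begin{proof}
The function $1/\rho(z)$ is the smallest singular value of $zI-A$, so it is Lipschitz continuous with constant one. Put $t\equiv1/\rho(\xi)$. If $|z-\xi|\ge t/2$, then
\[
|g(z)-g(\xi)|\le\rho(z)\rho(\xi)\left(t+\frac{1}{\rho(z)}\right)\le\rho(z)\rho(\xi)(2t+|z-\xi|)\le5|z-\xi|\,\rho(z)\rho(\xi).
\]
The disc $|z-\xi|\le t/2$ contains no eigenvalue, and $2/(3t)\le\rho(z)\le2/t$ there. On its boundary, the analytic function $(g(z)-g(\xi))/(z-\xi)$ has modulus at most $6/t^2$. By the maximum principle, the same bound holds inside, where $6/t^2\le9\rho(z)\rho(\xi)$.
\end{proof}

\end{document}
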